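# The Query Cost of Seed Set Expansion in the Sparse Degree-Corrected Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kloumann, Ugander and Kleinberg [1] derived personalized PageRank as an optimal discriminant on random walk landing probabilities in the stochastic block model. Ragain [2] took up the same question for the degree-corrected model (DCSBM). Both look for the best ranking within one family. The reason to start from seeds, however, is to avoid reading the whole graph. So behind their question lies a larger one: among *all* algorithms that read only part of the graph, how good a list of community members can be produced?

We answer this, at the level of exponents of $n$, for undirected graphs of bounded average degree with known parameters. Let $d$ be the growth rate of neighborhoods, assumed equal across communities. Let $\alpha$ be the PageRank parameter of [1]. Suppose the $x$-th largest degree parameter is $O((n/x)^b)$ with $0\le b<1/2$. This covers bounded weights and power laws of exponent above 3.

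The central result (Theorem 1) bounds the total posterior bias that any adaptive algorithm can create. It holds for any fixed number of communities and any number of seeds. The bound is attained in the planted partition model with $d\alpha^2>1$ and weights of order exactly $(n/x)^b$. For that model we obtain the following.

(i) **The cost of expansion.** Suppose the seeds have total weight $n^\mu$ and $\max(\mu,2b)<\kappa<1$. If $d\alpha^{4(1-b)}>1$, then listing $n^\kappa$ nodes with precision a constant above chance has cost exponent exactly
$$\gamma(\kappa)=1-(1-\kappa)\,\frac{\log\big(d\alpha^{4(1-b)}\big)}{2(1-b)\log(d\alpha^2)} .$$
Otherwise no exponent below 1 suffices (Theorem 2).

(ii) **Extra seeds do not lower this exponent.** The formula does not involve $\mu$. One seed is as good as a seed set of weight $n^{\kappa-0.01}$.

(iii) **The best precision at each list length.** We find the exponent of the best advantage over chance as a function of the seeds, the budget and the list length, outside a range where both seeds and budget are small (Theorem 3). Up to a critical budget, breadth-first search from the seeds is optimal among all algorithms. Beyond it, a linear discriminant passed through the high-weight nodes is polynomially better, and is optimal.

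For example, take $d=8$ and $\alpha=1/2$. With bounded weights, no seed set can be expanded by a polynomial factor at cost $n^{1-\Omega(1)}$. With $b=1/3$, one seed can be expanded to $k=n^\kappa$ nodes, for $\kappa>2/3$, at cost about $n^{3/4}k^{1/4}$, and this is optimal.

## 2 Related Work

**Seed set expansion by random walks.** Local PageRank algorithms whose cost is the volume they touch go back to Andersen, Chung and Lang [3]. Chen, Zhang and Rohe [4] analyze personalized PageRank in the DCSBM, and Li, Chien and Milenkovic [5] optimize the weights on landing probabilities. These papers study particular rankings and do not bound general algorithms.

**Sparse block models.** When the whole graph is available, communities can be detected if $d\alpha^2>1$, the Kesten–Stigum condition [6, 7, 8]. Kanade, Mossel and Schramm [9] study local algorithms when some labels are revealed. Our algorithm builds on the sphere comparison of Abbe and Sandon [10], which counts edges between two breadth-first layers. A fourth-power condition already appears among their hypotheses.

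**Query lower bounds.** Chiplunkar et al. [11] use a Fourier expansion to prove an $n^{1/2+\Omega(\epsilon)}$ lower bound for testing cluster structure at noise level $\epsilon$. See [12] for recent algorithms in that setting, and [13] for a linear lower bound on exact recovery. A recent preprint of Wan and Xu [14] concerns a threshold at which noise breaks the birthday scale. We have not compared its theorems with ours in detail, and we claim no priority for a fourth-power threshold in detection.

A testing lower bound shows that the algorithm cannot tell the graph from one without communities. That is false in our setting, where the log-likelihood ratio can be a power of $n$. We must limit an algorithm that already knows many labels and uses them to steer its queries. We start from the standard subgraph expansion of the likelihood ratio (see [15]). The main new tools are an inequality for this expansion that survives adaptivity (Lemma 1), and a power-law analogue of Haagerup's inequality for trees [16] (Lemma 3).

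## 3 Preliminaries and Notation

**The DCSBM.** The nodes are $V=\{1,\dots,n\}$. Fix $b\in[0,1/2)$ and put $a=1-b$. The weights satisfy
$$\theta_1\ge\dots\ge\theta_n=\Omega(1),\qquad \textstyle\sum_x\theta_x^2=n,\qquad \theta_x=O((n/x)^b).$$
The *volume* of a set is $\Theta(S)=\sum_{x\in S}\theta_x$. Thus
$$\Theta(V)\le n,\qquad \Theta(S)=O(n^b|S|^a),\qquad \textstyle\sum_{x\in S}\theta_x^2=O(n^{2b}|S|^{1-2b}).\tag{1}$$

A fixed set $U$ of *seeds* has fixed labels. The other labels $c(x)\in\{1,\dots,C\}$ are independent with a fixed positive law $\pi$. Given the labels, each pair $xy$ is an edge of $G$ independently with probability $\theta_x\theta_y\omega_{c(x)c(y)}/n$. The matrix $\omega$ is fixed, positive and symmetric, and $\sum_{I'}\omega_{II'}\pi_{I'}=d$ for every $I$.

Put $\Gamma_{II'}=\omega_{II'}/d-1$. Let $\alpha$ be the spectral radius of $(\Gamma_{II'}\pi_{I'})$. Then $\alpha<1$, and we assume $\alpha>0$. The *planted partition model* is the case $\Gamma_{II'}=\alpha(1(I=I')/\pi_I-1)$. For two equal blocks, $\alpha=(p_{in}-p_{out})/(p_{in}+p_{out})$.

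**Algorithms.** An algorithm knows $\pi,\omega,\theta$, the seeds and their labels. It may *query* any node $x$ at cost $\theta_x$, and it then learns all neighbors of $x$. It may be adaptive and randomized, and computation is free. For $b=0$, cost is the number of queries up to constants. For every $b$, making $n^{1-\Omega(1)}$ queries costs $n^{1-\Omega(1)}$, by (1).

Let $\mathcal T$ be the algorithm's transcript, including its coins. The *bias* of $x$ is
$$m_x=\max_I\big|\mathbb P(c(x)=I\mid\mathcal T)-\pi_I\big|.$$
The *gain* of a list $Y$ for a community $I_0$ is $\sum_{x\in Y}(1(c(x)=I_0)-\pi_{I_0})$.

**Crawls.** We regard a query to $x$ as revealing the unrevealed pairs $xy$ one at a time. This gives a sequence of pairs $e_1,e_2,\dots$ with edge indicators $A_1,A_2,\dots$.

A node is *seen* if it is a seed, has been or is being queried, or lies on a revealed edge. A revealed edge to an unseen node *discovers* that node. Every other revealed edge is a *collision*. The discovery edges form a rooted forest, so a path made of them goes up and then down.

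Let $W$ be the final set of seen nodes, and let $H$ be the graph on $V$ formed by the revealed edges. Paths are always self-avoiding.

## 4 Theoretical Results

For $q>4a$ put $\rho(q)=2a(q-2)/(q-4a)$.

**Theorem 1 (DCSBM bias bound).** *Fix $q>4a$ with $d\alpha^q<1$, and fix $\epsilon>0$. For every seed set and every algorithm of cost at most $Q$, with probability $1-o(1)$,*
$$\sum_{x\in V}\theta_x\,m_x^{\,q}\ \le\ n^{\epsilon}\Big(\Theta(U)+n^b+n\,(Q/n)^{\rho(q)}\Big).$$

Define $q_*$ by $d\alpha^{q_*}=1$. Each step away from the seeds multiplies volume by $d$ and bias by $\alpha$. So at $q=q_*$ every breadth-first layer contributes about $\Theta(U)$ to the sum. The theorem limits how much can be added by any other means.

The next two theorems use the following assumption.

**(P)** The model is a planted partition with $d\alpha^2>1$ and $\theta_x\asymp(n/x)^b$. The seed set is nonempty, lies in community $I_0$, and has volume $n^{\mu+o(1)}$.

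**Theorem 2 (Cost of expansion).** *Assume (P) and $\max(\mu,2b)<\kappa<1$. Put $\gamma(\kappa)=1-(1-\kappa)/\rho(q_*)$ if $q_*>4a$, and $\gamma(\kappa)=1$ otherwise. Consider algorithms of cost at most $n^\gamma$ that list at most $n^\kappa$ nodes.*

*(a) If $\gamma<\gamma(\kappa)$, every such algorithm has expected gain $o(n^\kappa)$.*

*(b) If $\gamma(\kappa)<\gamma<1$, some such algorithm has expected gain $\Omega(n^\kappa)$.*

**Theorem 3 (Best gain).** *Assume (P). Put $\mu_*=1-(1-\gamma)\rho(q_*)$ if $q_*>4a$, and $\mu_*=-\infty$ otherwise. Let $\bar\mu=\max(\mu,\mu_*)$, and suppose*
$$\max(2b,\,1-q_*/4)\le\bar\mu<\kappa\le\gamma<1 .$$
*Fix $\epsilon>0$ and put $g_*=n^{\kappa-(\kappa-\bar\mu)/q_*}$. Consider algorithms of cost at most $n^\gamma$ that list at most $n^\kappa$ nodes.*

*(a) Every such algorithm has $\mathbb E[\mathrm{gain}\mid\mathcal T]\le n^\epsilon g_*$ with probability $1-o(1)$.*

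*(b) Some such algorithm has $\mathbb E[\mathrm{gain}\mid\mathcal T]\ge n^{-\epsilon}g_*$ in expectation and with probability $\Omega(1)$. If $\mu\ge\mu_*$, a breadth-first search from the seeds suffices.*

This section proves Theorem 1. We bound posterior moments by a sum over subgraphs, control the geometry of the crawl, and then evaluate the sum.

Fix the algorithm's coins and a small $\epsilon$. It suffices to prove the bound with $n^{O(\epsilon)}$ in place of $n^\epsilon$. Constants in $O(\epsilon)$ depend only on the model and $q$, while other constants may also depend on $\epsilon$. Put
$$\nu=1-\tfrac2q,\qquad \nu_0=1-\tfrac1{2a},\qquad \sigma=1-\tfrac{4a}q .$$
All three lie in $(0,1)$, and
$$\nu=(1-\sigma)\nu_0+\sigma,\qquad b+a\nu=\tfrac{1+\sigma}2,\qquad \rho(q)=\tfrac{2a\nu}{\sigma}\ge1 .$$
Choose $D$ with $\max(1,d)<D<\alpha^{-q}$. Put $\beta_0=D^{-1/(2a)}$ and $\beta=D^{-2/q}=\beta_0^{1-\sigma}$. Fix $\chi>1$ with $\chi\alpha^2<\beta$.

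By increasing $Q$, we may assume that $M:=n(Q/n)^{\rho(q)}\ge\Theta(U)+n^b$, and aim for the bound $n^{O(\epsilon)}M$. We may also assume $Q\le n^{1-\epsilon}$, since otherwise that bound is trivial. Then $M\le Q$. Define $J\in[1,n]$ by
$$M=n^bJ^a,\qquad\text{so that}\qquad (Q/n)^{2\nu}=(J/n)^\sigma.\tag{2}$$

### 4.1 Posterior moments under adaptive queries

Let $\mathbb P_0$ be the law with independent edges of probability $p_{xy}=d\theta_x\theta_y/n$. For $e=xy$ put $\xi_e=(A_e-p_e)/(1-p_e)$ and $\Gamma_e=\Gamma_{c(x)c(y)}$. Given the labels, the likelihood ratio of the transcript against $\mathbb P_0$ is $\prod_t(1+\Gamma_{e_t}\xi_{e_t})$.

Fix a community $I$ and put $\varphi_x=1(c(x)=I)-\pi_I$. For $B\subseteq V\setminus U$ let
$$Z(B)=\mathbb E_c\Big[\prod_{x\in B}\varphi_x\prod_t(1+\Gamma_{e_t}\xi_{e_t})\Big].$$
Here $\mathbb E_c$ averages over the prior on labels, with the transcript held fixed. Then $L=Z(\emptyset)$ is the likelihood ratio of $\mathcal T$, and $Z(B)/L=\mathbb E[\prod_B\varphi_x\mid\mathcal T]$.

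Call a set $F$ of pairs *admissible* if no non-seed $x$ has $\deg_F(x)+1(x\in B)=1$. If $F$ consists of revealed pairs, let $k(F)$ count those that are not discovery edges. Let $u(F)$ count the nodes of $F$ in $U\cup B$. Put $P=\log^2n$ and $K=\log^6n$.

**Lemma 1 (Adaptive expansion).** *For large $n$ and every $B$, we have $|Z(B)|\le R_B\sqrt{\Phi(B)}$, where $\mathbb E_0R_B^P\le1$ and*
$$\Phi(B)=K\sum_{F_1}\prod_{e\in F_1}(Kp_e)\ \max_{F_0}\ K^{5(k(F)+u(F))}(\chi\alpha^2)^{|F_0|}.$$
*The sum is over sets $F_1$ of revealed pairs. The maximum is over $F_0\subseteq H\setminus F_1$ such that $F=F_0\cup F_1$ is admissible, and is $0$ if there is none.*

**Proof.** *Step 1: coefficients.* Let $\Psi(F)=\mathbb E_c[\prod_B\varphi_x\prod_F\Gamma_e]$. It vanishes unless $F$ is admissible.

Cut an admissible $F$ into *threads* at its nodes in $U\cup B$ and its nodes of degree at least 3. A component that is a bare cycle counts as one thread. Averaging over the interior of a thread of length $\ell$ gives a factor of modulus at most $\alpha^\ell/\min\pi$. Hence
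$$|\Psi(F)|\le\psi(F):=\alpha^{|F|}(\min\pi)^{-\#\text{threads}}.$$
Set $\psi(F)=0$ for inadmissible $F$.

Counting degrees shows that there are at most $2u(F)+3r$ threads, where $r$ is the cycle rank of $F$. For revealed $F$ we have $r\le k(F)$, since the discovery edges form a forest.

*Step 2: a recursion.* For any set $F$ of pairs let
$$Z_t(F)=\sum_{F'\subseteq\{e_1,\dots,e_t\}}\Psi(F\cup F')\prod_{e\in F'}\xi_e .$$
Nothing is added after the algorithm halts, so $Z(B)$ is the final value of $Z_t(\emptyset)$. Write $\xi_s=\xi_{e_s}$ and $p_s=p_{e_s}$. Grouping by the last pair of $F'$ gives
$$Z_t(F)=\Psi(F)+\sum_{s\le t}\xi_sg_s,\qquad g_s=Z_{s-1}(F\cup\{e_s\}).$$

Let $\tau=\tau(t,F)$ be the last time up to $t$ at which a node of $F$ or $B$ is discovered. If there is none, put $\tau=0$ and $h_0=0$. With $h_s=\Phi_{s-1}(F\cup\{e_s\})$, define recursively
$$\Phi_t(F)=\max\Big\{K\psi(F)^2,\ \ \chi h_\tau,\ \ K\max_{s\le t,\ s\ne\tau,\ A_s=1}h_s,\ \ K\sum_{s\le t}p_sh_s\Big\}.\tag{3}$$
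Both $g_s$ and $h_s$ are known before $A_s$ is revealed. By induction, $\Phi_t(F)=0$ implies $Z_t(F)=0$. Nonzero values of $\Phi_t(F)$ lie in $[2^{-n^3},2^{n^3}]$.

*Step 3: a moment bound that closes on itself.* Let $\|\cdot\|$ be the $L^P(\mathbb P_0)$ norm. Put $R_t(F)=|Z_t(F)|/\sqrt{\Phi_t(F)}$, with $0/0=0$, and let $N=\max_{t,F}\|R_t(F)\|$, which is finite.

Fix $t$ and $F$, and put $R^*=\max_{s,e}R_s(F\cup\{e\})$. Then $|g_s|\le R^*\sqrt{h_s}$ and $\|R^*\|\le n^{4/P}N$. For $0\le r\le t$ and $y$ a power of 2, consider the martingale sum
$$S_{r,y}=\sum_{s\le t,\ s\ne r}\xi_sg_s\,1\Big(h_s\le y,\ \sum_{s'\le s}p_{s'}h_{s'}\le y\Big).$$
Its increments are at most $R^*\sqrt y$ in modulus. Its conditional variances sum to at most $2(R^*)^2y$.

We use the Burkholder–Rosenthal inequality [17, Theorem 4.1]. For $P\ge2$, a martingale with increments $\Delta_s$ and total conditional variance $v$ satisfies $\|\sum\Delta_s\|=O(P\|\max|\Delta_s|\|+\sqrt P\,\|\sqrt v\|)$, with an absolute constant. So $\|S_{r,y}\|=O(P\sqrt y\,\|R^*\|)$.

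On an outcome with $\Phi_t(F)>0$, take $r=\tau$ and $\Phi_t(F)/K\le y<2\Phi_t(F)/K$. By (3), apart from $s=\tau$, the only terms omitted from $S_{r,y}$ are non-edges with $h_s>y$. They total at most $2R^*\sum_sp_sh_s/\sqrt y\le2R^*\sqrt y$. Therefore
$$R_t(F)\le K^{-1/2}+\chi^{-1/2}R^*+\sqrt{2/K}\,\Big(2R^*+\max_{r,y}|S_{r,y}|/\sqrt y\Big).$$
The maximum has at most $n^6$ terms, and $n^{10/P}\to1$. Taking norms gives $N\le K^{-1/2}+(\chi^{-1/2}+o(1))N$. So $N\le1$ for large $n$.

*Step 4: unfolding.* Expand (3) starting from $F=\emptyset$. Each use of the fourth term puts a pair in $F_1$. Each use of the second or third puts an edge in $F_0$. Moving all sums outside all maxima can only increase the result.

Pairs are added at decreasing times $s_1>s_2>\cdots$. Let $s_0$ be one more than the final time. The $i$-th pair, if it is in $F_0$, costs a factor $\chi$ when $s_i=\tau(s_{i-1}-1,\{e_{s_1},\dots,e_{s_{i-1}}\})$, and a factor $K$ otherwise. We count the edges that cost $K$ when the final set $F$ is admissible.

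- At most $k(F)$ of them are collisions.
- Suppose $e_{s_i}$ discovers a node that lies neither in $B$ nor on a later pair of $F$. That node lies on an earlier pair of $F$, which must be a non-edge. This happens at most $2k(F)$ times.
- Otherwise some node of $F$ is discovered strictly between times $s_i$ and $s_{i-1}$, so its discovery edge is not in $F$. These nodes are distinct for distinct $i$. There are at most $|V(F)|-(|F|-k(F))$ of them. This is at most $k(F)+u(F)$, because nodes outside $U\cup B$ have degree at least 2.

So at most $4k(F)+u(F)$ edges cost $K$. Step 1 gives $\psi(F)^2\le K^{k(F)+u(F)}\alpha^{2|F_0|}$ for large $n$. Hence the final value of $\Phi_t(\emptyset)$ is at most $\Phi(B)$. ∎

### 4.2 The geometry of a crawl

We now work under the true law $\mathbb P$. Put $\epsilon_0=\epsilon/5$ and $\ell_0=\lfloor\epsilon_0\log_Dn\rfloor$.

An edge is *bad* if it lies on a cycle, or on a path between two seeds, of length at most $\ell_0$. Let $r(x)$ be the least number of edges in a connected subgraph of $G$ that contains $x$ and either a seed or a cycle. Let $N_r(S)$ be the ball of radius $r$ about $S$ in $G$.

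**Lemma 2 (Crawl geometry).** *With probability $1-o(1)$ the following hold.*

*(a) $\Theta(W)\le Q\log n$ and $\sum_x\theta_xD^{-r(x)}\le M\log n$. There are at most $n\log n$ edges and at most $n^\epsilon J$ bad edges.*

*(b) $\Theta(N_r(S))\le n^{b+o(1)}|S|^aD^r$ for all $S$ and $r\ge0$.*

*(c) For all $S,S'$ and $\ell=O(\log n)$, the number of edges lying on paths of length at most $\ell$ from $S$ to $S'$ is at most*
$$n^{o(1)}\big(|S|+|S'|+n^{2b-1}|S|^a|S'|^aD^\ell\big).$$

*(d) For some constant $k_0$, every path in $H$ of length at most $\ell_0$ has at most $k_0$ collisions.*

**Proof.** By (1) and Chebyshev's inequality, $\sum_{c(y)=I'}\theta_y^2=(\pi_{I'}+o(1))n$ for all $I'$, with probability $1-o(1)$. Condition on such labels. For a constant $D'\in(1,D)$, the edge probabilities satisfy
$$\hat p_{xy}=O(\theta_x\theta_y/n),\qquad \textstyle\sum_y\hat p_{xy}\theta_y\le D'\theta_x .$$
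So the paths of length $\ell$ from $x$ have endpoints of expected total weight at most $D'^\ell\theta_x$. For $\ell\ge1$, the expected number ending at $y$ is $O(D'^\ell\theta_x\theta_y/n)$.

We will also use a standard supermartingale. Suppose some steps of a crawl are marked, each before its outcome is seen. Let $\mathsf N$ count the marked steps that are edges, and let $\mathsf L$ be the sum of the edge probabilities of all marked steps. Then for $z\ge1$,
$$\mathbb E\,z^{\mathsf N}e^{-(z-1)\mathsf L}\le1.\tag{4}$$

(a) We have $\mathbb E\,\Theta(W)=O(Q)$, and the expected number of edges is $O(n)$. Paths from seeds contribute $O(\Theta(U))$ to $\mathbb E\sum_x\theta_xD^{-r(x)}$. Cycles with a path attached at a node $z$ contribute $O(\sum_z\theta_z^3/n)=O(n^b)$. The expected number of bad edges is $O(\ell_0D^{\ell_0}(1+M^2/n))$, and $M^2/n\le J$. Markov's inequality gives all four claims.

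(b) Let $h=\lceil|S|\log^2n\rceil$. We may assume $1\le h<n$. Run breadth-first search from $S\cup\{1,\dots,h\}$. This set has volume at most some $v\asymp n^bh^a$, and all other nodes have weight $O(v/h)$.

Suppose layer $r$ has volume at most $D^rv$. The volume of the next layer is a sum of independent terms with mean at most $D'D^rv$. By Chernoff's bound it exceeds $D^{r+1}v$ with probability $e^{-\Omega(h)}$. Take a union bound over $S$ and $r\le n$.

(c) Put $v_S=n^b|S|^a$ and $v=(v_Sv_{S'}D^\ell)^{1/2}$. Let $r=\lceil\log_D(v/v_S)\rceil$ and $r'=\lceil\log_D(v/v_{S'})\rceil$. Since $r+r'\ge\ell$, all the paths lie in $N_r(S)\cup N_{r'}(S')$. Here a ball of negative radius is empty.

Query this union by an auxiliary breadth-first crawl without seeds. Mark the steps whose two ends are already seen. By (b), $\mathsf L\le n^{o(1)}v^2/n$. By (4) with $z=e$, there are at most $2\mathsf L+5(|S|+|S'|)\log n$ collisions, except with probability $n^{-5(|S|+|S'|)}$. This allows a union bound over nonempty $S,S'$ and $\ell$.

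Each edge on one of the paths is either a collision of this crawl, or a discovery edge at most $\ell$ steps above an end of a collision or a node of $S\cup S'$. This gives (c).

(d) Call $x$ *heavy* if $\theta_x>n^{\epsilon_0}$, and *light* otherwise. There are at most $n^{1-2\epsilon_0}$ heavy nodes, so their squared weights sum to $n^{1-\Omega(1)}$. Consider paths of length at most $\ell_0$ that have heavy ends and $h$ heavy interior nodes. Their expected number is at most $n^{2-\Omega(h)}$. So every path of length at most $\ell_0$ has $O(1)$ heavy nodes, and it suffices to treat light paths.

The Chernoff argument in (b) shows that every ball of radius $\ell_0$ in the light subgraph has volume $O(n^{3\epsilon_0})$. Mark a step *for* $v$ if both its ends are already seen, and one end is joined to $v$ by an already revealed light path of length at most $\ell_0$. By (a), $\mathsf L=O(n^{3\epsilon_0}Q\log n/n)\le n^{-\epsilon_0}$. By (4) with $z=n^{\epsilon_0}$, no node has $h=\lceil2/\epsilon_0\rceil$ edges marked for it, with probability $1-o(1)$.

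On the other hand, a light path of length at most $\ell_0$ with at least $2^h-1$ collisions contains a node for which $h$ of its edges are marked. To see this by induction, remove the edge revealed last. If it is a discovery edge, it is an end edge and no collision is lost. If it is a collision, one remaining piece has at least $2^{h-1}-1$ collisions, and the removed edge is marked for every node of that piece. ∎

From now on we assume the conclusions of Lemma 2.

**Lemma 3 (Distances in a crawl).** *For all $X,Y\subseteq V$,*
$$\sum_{x\in X,\,y\in Y}\theta_x\theta_y\,\beta_0^{\,d_H(x,y)}\le n^{1+o(1)}\Big(\frac{\Theta(X)}n\Big)^{\nu_0}\Big(\frac{\Theta(Y)}n\Big)^{\nu_0}.$$

**Proof.** Assume $X$ and $Y$ are nonempty. Distances above a large multiple of $\log n$ contribute at most 1, which is within the bound. So fix $\ell=O(\log n)$, and choose one geodesic for each pair at distance $\ell$.

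By Lemma 2(d), a geodesic has $k=O(1)$ collisions $f_1,\dots,f_k$, which we orient along it. They separate $k+1$ forest segments, with highest nodes $t_0,\dots,t_k$. At the cost of a factor $n^{o(1)}$, fix the pattern of up, down and collision steps, and fix $\theta_x$ and $\theta_y$ up to factors of 2. A geodesic is then determined by the tuple
$$(x,t_0,f_1,t_1,\dots,f_k,t_k,y).$$
Each $t_i$ is a function of either of its neighbors in the tuple.

For each coordinate, record how often each value occurs in this family. Pass to a subfamily of relative size $n^{-o(1)}$ on which each coordinate's recorded frequency is constant up to a factor of 2. Let $X',T_0,E_1,\dots,T_k,Y'$ be the sets of values that occur in the subfamily. Up to $n^{o(1)}$, the size of each set is the reciprocal of its frequency.

It follows that each value of $t_{i-1}$ extends to at most $n^{o(1)}|E_i|/|T_{i-1}|$ values of $f_i$. Likewise each value of $t_k$ extends to at most $n^{o(1)}|Y'|/|T_k|$ values of $y$. Write
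$$|T_j|=n^{1-u_j},\quad |E_i|=n^{1-v_i},\quad \Theta(X')=n^{1-u_X},\quad \Theta(Y')=n^{1-u_Y}.$$
The sum of $\theta_x\theta_y$ over the family is then at most
$$n^{1-u_X-u_Y+\Delta+o(1)},\qquad \Delta=\textstyle\sum_ju_j-\sum_iv_i.\tag{5}$$

Measure lengths in units of $\log_Dn$. Let $z_j$ be the position of $t_j$ along the path, and let $z$ be the total length. Up to $o(1)$, parts (a), (b) and (c) of Lemma 2 give
$$v_i\ge0,\qquad u_X\ge au_j-z_j,\qquad u_Y\ge au_j-(z-z_j),$$
$$v_i\ge\min\{u_j,\ u_{j'},\ a(u_j+u_{j'})-(z_{j'}-z_j)\}\qquad(j<i\le j').$$

Consider the alternating list $u_0,v_1,u_1,\dots,u_k$. Whenever some $v$ is at least an adjacent $u$, up to $o(1)$, delete both. The list still alternates, the inequalities persist, and $\Delta$ does not decrease.

When no deletion is possible, each remaining $v$, with neighbors $u_j$ and $u_{j'}$, is at least the third term of the minimum. Since $v\ge0$ and $2a>1$,
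$$v\ge\tfrac12(u_j+u_{j'})-\tfrac1{2a}(z_{j'}-z_j).$$
Sum these inequalities, and apply the bounds on $u_X$ and $u_Y$ to the first and last remaining $u$. This gives $\Delta\le(u_X+u_Y+z)/(2a)+o(1)$. So (5) is at most $n^{1-\nu_0(u_X+u_Y)+o(1)}\beta_0^{-\ell}$. Summing over $\ell$ proves the lemma. ∎

### 4.3 Summing over subgraphs

For a multiset $X$ of nodes, called *terminals*, write $X!=\prod_xX(x)!$ and $w(X)=\prod_xw(x)^{X(x)}$. Let $\mathrm{St}(X)$ be the least size of a set $F_0\subseteq H$ such that no non-seed $x$ has $\deg_{F_0}(x)+X(x)=1$. It is infinite if there is no such set.

**Lemma 4.** *Let $X$ be the multiset formed by $B$ and the ends of the pairs in $F_1$. Then*
$$\Phi(B)\le e^{n^{2\epsilon}J}\sum_{F_1}(\log n)^{O(|X|)}\,\beta^{\mathrm{St}(X)}\prod_{e\in F_1}p_e .$$

**Proof.** Let $F=F_0\cup F_1$ be admissible, and put $\ell'=\lfloor\ell_0/(3k_0+3)\rfloor$. Delete the bad edges from $F_0$. Also delete the discovery edges whose depth lies in the least used residue class modulo $\ell'$.

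Every remaining run of discovery edges is shorter than $2\ell'$. By Lemma 2(d), every remaining path is therefore shorter than $\ell_0$. Since no bad edge remains, we are left with a forest on $V(F)$ that has at most one seed per tree and at most $k_0$ collisions per path.

Call a node *loose* if it is a terminal or an end of a deleted edge. Every isolated node and every non-seed leaf is loose, so each tree has a loose node. A forest is covered by at most as many paths as it has leaves. Hence
$$k(F)+u(F)=O\big(|X|+n^\epsilon J+|F_0|/\log n\big).$$
Insert this in the definition of $\Phi(B)$, and use $K^{O(1/\log n)}\chi\alpha^2\le\beta$. ∎

Define $\Xi(w)=\sum_X\beta^{\mathrm{St}(X)}w(X)/X!$, summed over all multisets.

**Lemma 5 (Terminal sum).** *Let $w(x)=\theta_x\sum_{i=1}^2t_i1(x\in Y_i)$ with $t_i\ge0$. Put $\lambda=\sum_it_i(\Theta(Y_i)/n)^\nu$. Then*
$$\log\Xi(w)\le n^{o(1)}\big(J+n\lambda^{2/(1+\sigma)}\big).$$

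**Proof.** Take an optimal $F_0$ for $X$. A component with exactly one terminal $x$ contains a seed or a cycle, so it has at least $r(x)$ edges.

In a component with several terminals, pair up all but at most one of them along edge-disjoint paths of a spanning tree. A pairing of least total length has this property. Join a leftover terminal to the nearest of these paths, forming a triple. A tree joining three nodes has at least half as many edges as the sum of their three distances.

For multisets of size $j$, let $d_H(X,X')$ be the least total distance of a matching between them. Define
$$\mathsf R_j(X,X')=\Big(\frac{w(X)w(X')}{X!\,X'!}\,\beta^{d_H(X,X')}\Big)^{1/2},\qquad S_j=\|\mathsf R_j\|_{\mathrm{Frob}}^2 .$$
Splitting a multiset into parts does not increase the product of factorials. So $j$ pairs contribute at most $S_j$, and $j$ triples contribute at most $\operatorname{tr}\mathsf R_j^3\le S_j^{3/2}$. Thus
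$$\Xi(w)\le\exp\Big(\sum_xw(x)\beta^{r(x)}\Big)\cdot\sum_jS_j\cdot\sum_jS_j^{3/2}.\tag{6}$$

Put $v_i=\Theta(Y_i)/n$, omitting any empty $Y_i$, and define
$$w_0=\theta\sum_it_iv_i^{\nu-\nu_0}1_{Y_i},\qquad w_1=\theta\sum_it_iv_i^{\nu-1}1_{Y_i}.$$
By Hölder's inequality, $w\le w_0^{1-\sigma}w_1^\sigma$. Also $\sum_xw_1(x)=\lambda n$. Lemma 3 gives
$$\sum_{x,y}w_0(x)w_0(y)\beta_0^{d_H(x,y)}\le n^{1+o(1)}\lambda^2.$$
Expand the $j$-th power of this sum and divide by $j!$. An optimal matching of each $(X,X')$ appears with coefficient at least $1/X!$. Since $\beta=\beta_0^{1-\sigma}$, Hölder's inequality now gives
$$S_j\le\Big(\frac{(n^{1+o(1)}\lambda^2)^j}{j!}\Big)^{1-\sigma}\Big(\frac{(\lambda n)^{2j}}{j!^2}\Big)^\sigma=\Big(\frac{y^j}{j!}\Big)^{1+\sigma},\qquad y=n^{1+o(1)}\lambda^{2/(1+\sigma)}.$$
So the last two factors of (6) multiply to at most $e^{5y}$.

Finally, $\beta=D^{-(1-\nu)}$. Hölder's inequality, Lemma 2(a) and (2) give
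$$\sum_xw(x)\beta^{r(x)}\le\lambda n^\nu(M\log n)^{1-\nu}\le n^{o(1)}y^{(1+\sigma)/2}J^{(1-\sigma)/2}\le n^{o(1)}(y+J).\qquad∎$$

**Proof of Theorem 1.** Let $Y$ be any set of non-seeds $x>J$ with $\Theta(Y)\ge M$. Put
$$s=s_0(J/n)^b(M/\Theta(Y))^\nu .$$
The constant $s_0\le1$ is chosen so that $s\theta_x\le1/2$ on $Y$. We first show that, for all such $Y$ simultaneously,
$$\sum_{B\subseteq Y}\Phi(B)\prod_{x\in B}(e^2s\theta_x)\le e^{J'},\qquad\text{where } n^\epsilon J\le J'=n^{O(\epsilon)}J.\tag{7}$$
The same calculation with $Y$ empty bounds $\Phi(\emptyset)$.

Let $w'=n^{-1/2+2\epsilon}\theta1_W$ and $w''=n^{-1/2-\epsilon}\theta1_{V\setminus W}$. Every revealed pair $xy$ has an end in $W$. So $(w'+w'')(x)\,(w'+w'')(y)$ exceeds $p_{xy}$ times any fixed power of $\log n$.

Let $g$ be a standard Gaussian. Counting pairings shows that at most $\mathbb E g^{|X|}/X!$ simple graphs have degree multiset $X$. By Lemma 4 and the binomial theorem, the left side of (7) is at most
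$$e^{n^{2\epsilon}J}\ \mathbb E_g\,\Xi\big(|g|w'+|g|w''+n^\epsilon s\theta1_Y\big).$$

An unseen node of weight $t$ is isolated in $H$, so it contributes the factor $h(t)=e^t-t$ to $\Xi$. We have $h(t+t')\le h(2t)h(2t')$ and $h(t)\le e^{t^2}$. So we may drop $w''$ if we double the other weights and multiply by $\exp(4g^2n^{-2\epsilon})$.

By (2) and Lemma 2(a), Lemma 5 then applies with
$$\lambda\le n^{3\epsilon}\big(|g|\,n^{-1/2}(J/n)^{\sigma/2}+(J/n)^{(1+\sigma)/2}\big).$$
By Young's inequality,
$$\log\Xi\le n^{O(\epsilon)}\big(J+(g^2)^{1/(1+\sigma)}J^{\sigma/(1+\sigma)}\big)\le g^2/8+n^{O(\epsilon)}J.$$
Integrating over $g$ proves (7).

Let $\mathcal G$ be the event that (7) holds for all $Y$ and that $\Phi(\emptyset)\le e^{J'}$. It depends only on the transcript, and $\mathbb P(\mathcal G)\to1$.

Put $R=\max_Be^{-|B|}R_B$. Lemma 1 gives $\mathbb E_0R^P\le(1+e^{-P})^n\le2$. On $\mathcal G$ we have $L\le Re^{J'}$. Hence
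$$\mathbb P(\mathcal G,\ R>e^{2J'})=\mathbb E_0[L;\ \mathcal G,\ R>e^{2J'}]\le e^{-J'}\mathbb E_0R^2\to0 .$$
Also $\mathbb P(L<e^{-J'})\le e^{-J'}$.

Let $\varphi'$ and $\varphi''$ come from two independent posterior samples. With probability $1-o(1)$, for all $Y$,
$$\mathbb E\Big[\prod_{x\in Y}(1+s\theta_x\varphi_x'\varphi_x'')\,\Big|\,\mathcal T\Big]=\sum_{B\subseteq Y}\frac{Z(B)^2}{L^2}\prod_{x\in B}s\theta_x\le e^{7J'}.$$
Write $\bar\varphi_x=\mathbb E[\varphi_x\mid\mathcal T]$. Jensen's inequality and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ give
$$s\sum_{x\in Y}\theta_x\bar\varphi_x^2\le7J'+s^2\sum_{x\in Y}\theta_x^2 .$$
Define $i\ge J$ by $\Theta(Y)=n^bi^a$. Splitting $Y$ at rank $i$ gives $\sum_Y\theta_x^2=O(n^{2b}i^{1-2b})$. So the last term is $O(J(J/i)^\sigma)=O(J)$. Dividing by $s$,
$$\sum_{x\in Y}\theta_x\bar\varphi_x^2\le n^{O(\epsilon)}M^{2/q}\,\Theta(Y)^{1-2/q}.$$

Now take $Y=\{x>J:\ x\notin U,\ |\bar\varphi_x|\ge\eta\}$. Either $\Theta(Y)<M$ or the last bound applies. In both cases $\eta^q\Theta(Y)\le n^{O(\epsilon)}M$. Sum over dyadic $\eta\ge1/n$. The seeds, the nodes $x\le J$ and the nodes of smaller bias contribute $O(M)$. Summing over the $C$ choices of $I$ finishes the proof. ∎

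## 5 DCSBM-Expand

Assume (P). Choose vectors $\phi(I)\in\mathbb R^{C-1}$ that have mean zero and identity covariance under $\pi$. Then $\Gamma_{II'}=\alpha\langle\phi(I),\phi(I')\rangle$. For a set of nodes write $\phi(S)=\sum_{x\in S}\theta_x\phi(c(x))$.

Let $\Lambda$ be the set of non-seeds $x>\epsilon_1n$, for a small constant $\epsilon_1$. Their weights are bounded. Split $\Lambda$ alternately into pools $\Lambda_1$ and $\Lambda_2$. Put $d_1=(d/n)\sum_\Lambda\theta_x^2$, and define $q_1$ by $d_1\alpha^{q_1}=1$. By (1), we can make $d_1$ and $q_1$ as close as we like to $d$ and $q_*$.

An *exploration* of depth $r\ge1$ from $X\subseteq V\setminus\Lambda$ through pool $i$ builds layers $S_0=X,S_1,\dots,S_r$. A node of $\Lambda$ is *fresh* if it has not yet been put in any layer of any exploration. Layer $S_1$ consists of the fresh neighbors of $X$ in $\Lambda_i$. Each later layer consists of all fresh neighbors of the previous one.

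The exploration has *size* $v=\frac12\Theta(X)d_1^r$ and *signature* $\psi=\phi(S_r)/(v\alpha^r)$. Two explorations whose last layers $S,S'$ are joined by $e(S,S')$ edges have *score*
$$f=\frac{(n/d)\,e(S,S')-\Theta(S)\Theta(S')}{vv'\alpha^{r+r'+1}} .$$

The algorithm takes a budget $n^\gamma$ and a target volume $M\asymp n^{\mu_1}$. Put $Q'=n^\gamma/\log^6n$ and $j=\lceil(M/n^b)^{1/a}\rceil$. The numbers $T$ and $A$ are large constants.

1. Explore from one seed $s$ to size of order $Q'$.
2. Choose disjoint sets $R_1,\dots,R_T$ of $j$ non-seeds each, with ranks in $(j,(T+2)j]$. Explore from each of these nodes $x$ through pool 1. For $x\notin R_T$, explore again through pool 2, and call this exploration $x'$. Use a common depth, so that all sizes have order $Q'/j$.
3. Put $h_1(y)=f(s,y)$ for $y\in R_1$. For $y\in R_{i+1}$ put $h_{i+1}(y)=\frac1j\sum_{x\in R_i}h_i(x)f(x',y)$.
4. Clip $h_T$ to $[-A,A]$. Put each $y\in R_T$ in a set $X$ independently with probability $\frac12+h_T(y)/(2A)$.
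5. Explore from $X$ through pool 2, to a depth $r$ no greater than in step 2. List each $x\in S_r$ independently with probability $\theta_x/\max_\Lambda\theta$.

If the budget or the list length would be exceeded, output the empty list. *Breadth-first search from the seeds* means step 5 alone, with $X=U$.

**Lemma 6 (Signatures).** *Perform explorations of nonincreasing depth and total size at most $n^{1-\delta}$, using each root with each pool at most once. Condition on the labels outside $\Lambda$. With probability $1-n^{-\omega(1)}$, every exploration satisfies*
$$\Theta(S_k)=O\big(d_1^k(\Theta(X)+\log^4n)\big),\qquad \psi=\frac{\phi(X)}{\Theta(X)}+N+O(n^{-\Omega(1)}).$$
*Given the earlier explorations and the labels of their nodes, $N$ has mean zero and $\mathbb E\|N\|^2=O(1/\Theta(X))$.*

**Proof.** For the analysis, reveal the labels of each layer as it is built. Stop if the total volume exceeds $n^{1-\delta/2}$.

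A node $y\in\Lambda$ with label $I$ has no edge to a layer $S$ with probability
$$\exp\Big(-\frac{d\theta_y}n\big[\Theta(S)+\alpha\langle\phi(I),\phi(S)\rangle\big]+O\Big(n^{-2}\sum_{x\in S}\theta_x^2\Big)\Big).$$
Let $\mathcal B$ be the sum of $\|\phi(S)\|$ over all layers so far. The labels of fresh nodes are conditionally independent, each with law $\pi_I(1+O((\mathcal B+1)/n))$. Expand the exponential to first order in $\phi(S_k)$, and sum over fresh nodes. This gives
$$\mathbb E[\Theta(S_{k+1})\mid\text{past}]\le d_1(1+O(n^{-\delta/2}))\,\Theta(S_k),$$
$$\mathbb E[\phi(S_{k+1})\mid\text{past}]=d_1\alpha\,\phi(S_k)+O\big(n^{-\delta/2}\|\phi(S_k)\|+\Theta(S_k)(\mathcal B/n+n^{b-1})\big).\tag{8}$$
For $k=0$, replace $d_1$ by $d_1/2$.

Both $\Theta(S_{k+1})$ and $\phi(S_{k+1})$ are sums of independent bounded terms with variance $O(\Theta(S_k))$. By Bernstein's inequality, both lie within $\log^2n\sqrt{\Theta(S_k)+1}$ of their means, with probability $1-n^{-\omega(1)}$. Iterating the resulting bound on $\sqrt{\Theta(S_k)}$ proves the first claim. In particular the process does not stop.

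Divide $\phi(S_k)$ by $\frac12\Theta(X)(d_1\alpha)^k$ for $k\ge1$, and by $\Theta(X)$ for $k=0$. Let $N$ be the sum of the martingale increments of this sequence. Since $\mathbb E\,\Theta(S_k)=O(\Theta(X)d_1^k)$, the $k$-th increment has second moment $O((d_1\alpha^2)^{-k}/\Theta(X))$. On the Bernstein event its norm is $O((d_1\alpha^2)^{-k/2}\log^4n)$. Both bounds are summable in $k$.

Suppose inductively that all normalized vectors so far have norm at most $\log^5n$. Earlier explorations are at least as deep as the present one, so $\mathcal B\le n^{1-\delta+o(1)}\alpha^k$. Also $\alpha^{-k}\le d_1^{k/2}=O(\sqrt n)$, and $b<1/2$. So the normalized error in (8) is $n^{-\Omega(1)}$. Summing over $O(\log n)$ layers closes the induction and proves the second claim. ∎

**Lemma 7 (Creating seeds).** *Suppose $q_*>4a$, $\gamma<1$, $\mu<\mu_1<\mu_*$ and $\mu_1(1-2a/q_*)>b$. For suitable constants $\epsilon_1,T,A$, steps 1–4 cost $o(n^\gamma)$ with probability $1-n^{-\omega(1)}$. They produce a set with*
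$$\Theta(X)=O(M),\qquad \mathbb E\langle\phi(I_0),\phi(X)\rangle=\Omega(M).$$

**Proof.** We have $j=n^{\Omega(1)}$ and $\mu_1<\gamma$. Since $\mu<\mu_1$, only $o(j)$ of the ranks in step 2 are seeds, and step 1 is the deepest exploration. The nodes of the sets $R_i$ have weight of order $M/j$. So Lemma 6 applies and gives the cost bound.

Condition on the explorations and the labels of their nodes. Pairs between last layers have not been used to build any layer. Hence the scores are independent, with means exactly $\langle\psi,\psi'\rangle$. Their variances are at most $n^{1+o(1)}/(v\alpha^{2r}v'\alpha^{2r'})$.

Put $\Sigma=M^{2/q_1}Q'^{\,1-2/q_1}$. The quantity $v\alpha^{2r}$ has order $\Sigma/j$ in step 2. In step 1 it is $\Omega(\Sigma M^{-2/q_1})$, which is $\Omega(\Sigma/j)$ by the last hypothesis. At $q_1=q_*$ one computes
$$\Sigma^2/(nj)=n^{(\mu_*-\mu_1)(q_*-4a)/(aq_*)+o(1)}.$$
So for small $\epsilon_1$ there is $\delta>0$ such that all score variances are at most $jn^{-\delta}$.

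Write $h_i(y)=\langle u_i,\psi_y\rangle+\zeta_i(y)$, where $u_1=\psi_s$ and
$$u_{i+1}=\frac1j\sum_{x\in R_i}h_i(x)\psi_{x'}=\Big(\frac1j\sum_x\psi_{x'}\psi_x^{\mathsf T}\Big)u_i+\frac1j\sum_x\zeta_i(x)\psi_{x'}.$$
The matrix in parentheses tends to the identity in probability. Indeed, the average of $\phi(c(x))\phi(c(x))^{\mathsf T}$ does, and the terms involving $N$ are martingale differences with bounded second moments.

Given the earlier rounds, the $\zeta_i(y)$ are independent and centered. Their variance is at most $jn^{-\delta}$ for $i=1$. For $i>1$ it is at most $n^{-\delta}j^{-1}\sum_xh_{i-1}(x)^2$. By induction on $i$,
$$u_i=\psi_s+o_{\mathbb P}(1),\qquad \frac1j\sum_y\zeta_i(y)^2=O_{\mathbb P}(jn^{-i\delta}+n^{-\delta}).$$
Take $T>1/\delta$. Then the average of $(h_T(y)-\langle\psi_s,\psi_y\rangle)^2$ over $R_T$ tends to zero in probability.

Let $Z_y=\langle\phi(I_0)+N_s,\ \phi(c(y))+N_y\rangle$. Lemma 6 gives $\mathbb EZ_y^2=O(1)$ and
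$$\mathbb E\big[Z_y\langle\phi(I_0),\phi(c(y))\rangle\big]=\|\phi(I_0)\|^2>0 .$$
Clipping at $A$ changes this expectation by $O(1/A)$. After clipping, replacing $Z_y$ by $h_T(y)$ changes it by $o(1)$ on average over $y$. Since $\mathbb E\phi(c(y))=0$,
$$\mathbb E\langle\phi(I_0),\phi(X)\rangle=\frac{\Theta(R_T)}{2A}\big(\|\phi(I_0)\|^2+O(1/A)+o(1)\big).$$
This is $\Omega(M)$ for large $A$. ∎

**Proof of Theorems 2 and 3.** *Parts (a).* By Hölder's inequality, a list of at most $n^\kappa$ nodes satisfies
$$\mathbb E[\mathrm{gain}\mid\mathcal T]=O\Big(n^{\kappa(1-1/q)}\big(\textstyle\sum_x\theta_xm_x^q\big)^{1/q}\Big).$$

For Theorem 2, apply Theorem 1 with $q$ slightly above $\max(q_*,4a)$. Note that $\rho(q)\to\infty$ as $q\downarrow4a$. The sum is then $n^{\kappa-\Omega(1)}$ with probability $1-o(1)$. The gain never exceeds $n^\kappa$, so its expectation is $o(n^\kappa)$.

For Theorem 3 with $q_*>4a$, take $q$ slightly above $q_*$. If $q_*\le4a$, first replace $b$ by $b'=1-q_*/4\in[b,1/2)$. The hypotheses of Section 3 still hold, and $b'\le\bar\mu$. Again take $q$ slightly above $q_*=4(1-b')$. In both cases the sum is at most $n^{\bar\mu+\epsilon/2}$, which gives the claim.

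*Parts (b).* Suppose step 5 starts from a set with $\Theta(X)=O(M)$ and $\mathbb E\langle\phi(I_0),\phi(X)\rangle=\Omega(M)$. The scores and coins that chose $X$ are conditionally independent of the fresh nodes, so Lemma 6 applies to this step too.

The list has length $O(d_1^r(M+\log^4n))$. Given the layers and their labels, its expected gain is $\pi_{I_0}\langle\phi(I_0),\phi(S_r)\rangle/\max_\Lambda\theta$. So the gain has mean $\Omega(M(d_1\alpha)^r)$ and second moment $O(M^2(d_1\alpha)^{2r})$. By Cauchy–Schwarz, $\mathbb E[\mathrm{gain}\mid\mathcal T]$ is at least half its mean with probability $\Omega(1)$.

For Theorem 2, the condition $\gamma>\gamma(\kappa)$ says that $\kappa<\mu_*$. Apply Lemma 7 with $\mu_1=\kappa$. Its last hypothesis holds because $\kappa>2b$ and $2a/q_*<1/2$. Take $r=1$, and let $M$ be a small constant times $n^\kappa$.

For Theorem 3 with $\mu\ge\mu_*$, take $X=U$ and $M=\Theta(U)$. Otherwise apply Lemma 7 with $\mu_1$ slightly below $\mu_*$. This is allowed because $\mu_*(1-2a/q_*)>\mu_*/2\ge b$. In both cases choose $r$ so that $Md_1^r$ has order $n^\kappa/\log^7n$. Then
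$$M(d_1\alpha)^r=n^{\kappa-o(1)}(M/n^\kappa)^{1/q_1}.$$
This is at least $n^{-\epsilon/2}g_*$ once $q_1$ and $\mu_1$ are close enough to their limits. ∎

## 6 Conclusion and Continuation

In the range covered by Theorem 3, a budget $Q$ is worth the same as a seed set of volume $n(Q/n)^{\rho(q_*)}$ when $d\alpha^{4(1-b)}>1$, and adds nothing to the seeds otherwise. The best list is obtained by breadth-first search from whichever is larger, the given seeds or the seeds that the budget can create.

Three questions remain open here.

- For $b>0$ we have not determined the cost of lists shorter than $n^{2b}$. There the expensive step may be matching the given seeds to the communities found among the hubs.
- Our bounds lose factors $n^{o(1)}$. They do not show that a constant fraction of the graph must be read below the threshold.
- DCSBM-Expand uses the true weights. We do not know whether the degree estimates proposed in [2] give the same exponents. The lower bounds apply in either case.
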